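# Uniform-in-Time 2-Wasserstein Stability of SGD Beyond Synchronous Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for stochastic gradient descent (SGD) are usually proved by feeding two runs the same minibatches. With a constant step-size $\eta$, this gives the rate $n^{-1}$ in the 1-Wasserstein distance but only $n^{-1/2}$ in the 2-Wasserstein distance, even for quadratic losses. We ask what the true 2-Wasserstein rate is. We consider smooth dissipative losses, possibly non-convex, and any dataset whose empirical risk has a single critical point, at which the Hessian and the gradient noise are non-degenerate. We prove that the root-mean-square effect of deleting a point lies between $cn^{-1}$ and $Cn^{-1+\tilde O(\sqrt\eta)}$, at all times after a logarithmic burn-in. No noise is injected, and the data need not be random. If $\eta\le(\log n)^{-3}$, a deletion acts to leading order as a translation by the influence function, which determines the sharp constant. On binary data, we show that the exponent depends on the step-size and the class frequencies and takes every value in $[1/2,1]$. The exact rate $n^{-1}$ at every small step-size would imply that all Bernoulli convolutions with parameter near $1$ are absolutely continuous.

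**Keywords:** stochastic gradient descent, algorithmic stability, optimal transport, influence functions.

## 1. Introduction

Given a dataset $X_n=(x_1,\dots,x_n)$ and a loss $f$, SGD seeks a minimizer of $\hat F(\theta)=\frac1n\sum_i f(\theta,x_i)$ over $\mathbb R^d$ through the recursion
$$\theta_k=T_{\Omega_k}(\theta_{k-1}),\qquad T_\Omega(\theta):=\theta-\eta\nabla f_\Omega(\theta),\qquad f_\Omega:=\frac1b\sum_{i\in\Omega}f(\cdot,x_i).\tag{1}$$
The minibatches $\Omega_k$ are independent uniform $b$-element subsets of $\{1,\dots,n\}$. Algorithmic stability measures how much the output changes when one data point is replaced or deleted (Bousquet and Elisseeff, 2002; Hardt et al., 2016).

Farghly and Rebeschini (2021) proved time-uniform stability bounds for SGD with added Gaussian noise. Zhu et al. (2023) gave a general method for such bounds, based on the perturbation theory of Rudolf and Schweizer (2018). Their 1-Wasserstein bounds have order $n^{-1}$. For dissipative losses without added noise they work in the 2-Wasserstein distance $\mathcal W_2$, and obtain $n^{-1/2}$ plus a term that does not vanish. They read the slower rate as a sign that added noise helps. Yet two things change between these results, the noise and the order of the distance. This suggests a question:

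> *Is the rate $n^{-1/2}$ in $\mathcal W_2$ a property of plain SGD, or only of the coupling used to analyse it?*

Under the synchronous coupling, the altered point is drawn at the last step with probability of order $1/n$, and the runs are then about $\eta$ apart. Mean-square notions such as the on-average model stability of Lei and Ying (2020) therefore cannot beat $n^{-1/2}$ at a fixed step-size. A better coupling must move all the mass by about $1/n$, instead of moving mass $1/n$ by $\eta$. Whether this is possible depends on the law of SGD at scales far below one step, where it can be fractal (Camuto et al., 2021).

Existing tools do not settle the question. Gaussian approximations of the stationary law go back to Pflug (1986), but their sharp error has order $\eta$ (see Seo, 2026, and the references there). Kloeckner (2022) bounds the distance between stationary laws by a transport distance between the laws of the update maps. On a finite data space this again gives $n^{-1/2}$. Fraser (2015) computes $\mathcal W_1$ and bounds $\mathcal W_2$ for self-similar measures without overlaps. Giulietti et al. (2018) show that smooth families of Gibbs measures of the doubling map fail to be absolutely continuous curves in $\mathcal W_2$.

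The same quantity arises in data attribution. Mlodozeniec et al. (2025) propose the $\mathcal W_2$ effect of a deletion as a measure of influence. They argue that the influence function (Koh and Liang, 2017) approximately transports one law to the other. Their theorems allow general landscapes, but concern infinitesimal reweighting with decreasing step-sizes, or a Boltzmann model of the output.

Our contributions are the following.

- We show that the rate $n^{-1/2}$ is an artifact of the coupling when the step-size is small. On average over the deleted point, the rate is $n^{-1+\tilde O(\sqrt\eta)}$, and it is never better than $n^{-1}$ (Theorem 2). We also identify the leading term (Corollary 3).
- For binary data, we compute the exact exponent for all $\eta\ge1/2$. We also show that the rate $n^{-1}$ forces the stationary law to have a density (Theorem 1).
- We show that the average cannot be replaced by a maximum, nor the order $2$ by a larger one (Proposition 5). For repeated data points and strongly convex losses, a nearly $n^{-1}$ bound holds even in $\mathcal W_\infty$ (Theorem 6).

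Our constants depend on the dimension and the batch size, and landscapes with several wells are not covered. The results concern the law of the iterates. They do not improve generalization bounds for Lipschitz losses, for which $\mathcal W_1$ suffices. Proofs are in the Appendix.

## 2. Technical Background

### 2.1 Wasserstein distances and leave-one-out stability

For $1\le p\le\infty$, $\mathcal W_p(\alpha,\beta)$ is the smallest $L^p$ norm of $\|X-Y\|$ over couplings $X\sim\alpha$, $Y\sim\beta$. We write $\alpha\oplus v$ for the translate of $\alpha$ by $v$, so that $\mathcal W_p(\alpha,\alpha\oplus v)=\|v\|$.

Let $\nu_k$ be the law of $\theta_k$. Let $\nu_k^{i}$ be its law when $x_i$ is deleted, with the same $\theta_0$, $\eta$ and $b$. The value $k=\infty$ refers to the stationary laws. Averages over the deleted point are written
$$\operatorname{rms}_i\,y_i:=\Big(\frac1n\sum_{i=1}^n y_i^2\Big)^{1/2}.$$

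### 2.2 Tools from optimal transport and isoperimetry

We use three published results.

**(T1)** (Ambrosio et al., 2008, Theorem 8.3.1.) Let $(\alpha_t)_{0\le t\le1}$ be a weakly continuous curve of probability measures on a bounded set. If $\partial_t\alpha_t+\operatorname{div}(y_t\alpha_t)=0$ in the sense of distributions, then $\mathcal W_2(\alpha_0,\alpha_1)\le\int_0^1\|y_t\|_{L^2(\alpha_t)}dt$.

**(T2)** (Kannan et al., 1995; Bobkov, 1999.) There is a universal $C$ such that every log-concave probability density $\psi$ and every locally Lipschitz, $\psi$-integrable $\varphi$ satisfy
$$\int\Big|\varphi-\int\varphi\psi\Big|\,\psi\le C\Big(\int\|u\|^2\psi\Big)^{1/2}\int\|\nabla\varphi\|\,\psi .$$

**(T3)** (Strassen, 1965.) If $\beta(B)\le\alpha(B^t)$ for every closed $B$, where $B^t$ is the closed $t$-neighbourhood of $B$, then $\mathcal W_\infty(\alpha,\beta)\le t$.

## 3. 2-Wasserstein Stability of SGD

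### 3.1 Warm up: quadratic loss on binary data

Let $f(\theta,x)=(\theta-x)^2/2$ with $x\in\{0,1\}$. Let $b=1$, $\eta\in(0,1)$ and $\lambda=1-\eta$. If a fraction $w$ of the data equals $1$, the stationary law $\pi^w$ is the Bernoulli convolution
$$\pi^w=\operatorname{Law}\Big(\sum_{j\ge0}\eta\lambda^jY_j\Big),\qquad Y_j\ \text{i.i.d. Bernoulli}(w).$$
Deleting a zero replaces $w$ by $w+\varepsilon$, where $\varepsilon=w/(n-1)$.

Here $\mathcal W_1(\pi^w,\pi^{w+\varepsilon})=\varepsilon$. If the two runs use the same label whenever possible, their stationary mean-square distance is
$$\varepsilon^2+\frac{\eta}{2-\eta}\,\varepsilon(1-\varepsilon).\tag{2}$$
No other step-by-step coupling improves the order in $\varepsilon$. Given the joint past, the difference of the next two labels is an integer with mean $\varepsilon$, so the mean-square distance is at least $\eta^2\varepsilon(1-\varepsilon)$. The optimal coupling behaves differently.

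**Theorem 1.** *Fix $w\in(0,1)$ and $p\in(1,\infty)$, and let $D(\varepsilon)=\mathcal W_p(\pi^w,\pi^{w+\varepsilon})$. The following hold as $\varepsilon\downarrow0$, with constants independent of $\varepsilon$.*

1. *If $\eta>1/2$, then $D(\varepsilon)\asymp\varepsilon^{1/p}$.*
2. *If $\eta=1/2$, then $D(\varepsilon)\asymp\varepsilon^{(1+s)/p}$, where $s>0$ solves $w^{-s}+(1-w)^{-s}=2^p$.*
3. *For every $\eta$ and every $\alpha>1/p$, if $w$ is small enough then $D(\varepsilon)\ge c\,\varepsilon^\alpha$.*
4. *For every $\eta$, if $\liminf D(\varepsilon)/\varepsilon<\infty$, then $\pi^w$ is absolutely continuous.*

In part 2 the exponent equals $1$ at $w=1/2$ and tends to $1/p$ as $w\to0$. For $p=2$ and $w=1/10$ it is about $0.735$. This gives the exact order, in one family, of the irregularity found by Giulietti et al. (2018). Part 3 shows that an exponent near $1$ requires the step-size to be small in terms of the level of gradient noise.

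### 3.2 Dissipative losses with a single well

**Assumption 1.** Each $f(\cdot,x)$ is twice differentiable. Its Hessian has norm at most $K_1$ and is $K_2$-Lipschitz. Moreover, $\|\nabla f(0,x)\|\le E$ and $\langle\nabla f(\theta,x),\theta\rangle\ge m\|\theta\|^2-K$, with $m,K>0$.

The last inequality follows, after changing constants, from the dissipativity condition of Zhu et al. (2023). It implies that $\hat F$ has a minimizer $\theta_*$. We fix $R\ge\sqrt{(2K+1)/m}$ with $\|\theta_0\|\le R$, and set
$$H=\nabla^2\hat F(\theta_*),\qquad \xi_i=\nabla f(\theta_*,x_i),\qquad \Sigma_X=\frac1n\sum_i\xi_i\xi_i^\top .$$

**Assumption 2.** For some $\mu>0$, $\|\nabla\hat F(\theta)\|\ge\mu\|\theta-\theta_*\|$ for all $\theta$.

**Assumption 3.** For some $\sigma>0$, $\Sigma_X\succeq\sigma^2I$.

Assumption 2 says that $\theta_*$ is the only critical point, and it implies $H\succeq\mu I$. It holds under strong convexity, but neither $\hat F$ nor any individual loss has to be convex.

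From now on, $c,C,\eta_0,n_0$ are positive constants depending only on $d,b,K_1,K_2,E,m,K,R,\mu,\sigma$. In particular, they do not depend on $n$, $\eta$ or $k$. Define
$$\delta=\delta(\eta):=\sqrt\eta\,\log^{3/2}(1/\eta),\qquad v_i:=\frac{H^{-1}\xi_i}{n-1}.$$
The vector $v_i$ is the influence-function prediction for the effect of deleting $x_i$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $\eta\le\eta_0$ and $n\ge n_0$. Then for all $k$ with $C\eta^{-1}\log n\le k\le\infty$,*
$$\frac cn\le\operatorname{rms}_i\,\mathcal W_2(\nu_k,\nu_k^i)\le\frac{C\,n^{C\delta}}{n},\tag{3}$$
$$\operatorname{rms}_i\,\mathcal W_2(\nu_k\oplus v_i,\nu_k^i)\le\frac Cn\Big((n/\eta)^{C\delta}-1+\frac1n\Big).\tag{4}$$

Some burn-in is necessary, since $\mathcal W_2(\nu_1,\nu_1^i)=\eta\sqrt\varepsilon$ in Section 3.1. In this distance, SGD becomes more stable as training proceeds.

The proof has three steps. First, we run SGD from a truncated Gaussian until its law is within $O(n^{-2})$ of stationarity. Two barrier functions show that, apart from the tails, its density stays within a factor $(n/\eta)^{C\delta}$ of a Gaussian. Second, we prove a Poincaré inequality for this density. Third, we compare one step on the two datasets, starting from this density. Zhu et al. (2023) make the comparison starting from a point mass. Starting from a density is what allows a rare large move to be exchanged for a small common one.

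**Corollary 3.** *In Theorem 2, let $n\to\infty$ with $\delta(\eta)\log n\to0$, as happens whenever $\eta\le(\log n)^{-3}$. Then $\operatorname{rms}_i\mathcal W_2(\nu_k\oplus v_i,\nu_k^i)=o(1/n)$ and*
$$\frac1n\sum_{i=1}^n\mathcal W_2^2(\nu_k,\nu_k^i)=\frac{\operatorname{tr}(H^{-1}\Sigma_XH^{-1})+o(1)}{n^2}.$$

For example, take $\eta=n^{-a}$ with $0<a<1$. The synchronous distance in (2) has order $n^{-(1+a)/2}$, which is much larger than $\|v_i\|$. Thus the influence function fails to predict the retrained iterate in mean square, but correctly predicts its law.

For random data we obtain a bound for replacing one point.

**Corollary 4.** *Let Assumption 1 hold and let the data be i.i.d. Suppose that Assumptions 2 and 3 hold with the data distribution in place of the empirical distribution. Let $\hat\nu_k$ be the law of the iterate when $x_1$ is replaced by an independent copy. Then for $\eta\le\eta_0$ and $n\ge n_0$,*
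$$\sup_{C\eta^{-1}\log n\le k<\infty}\mathbb E\,\mathcal W_2^2(\nu_k,\hat\nu_k)\le Cn^{-2+C\delta}.$$

We do not know whether the factor $n^{C\delta}$ can be removed at every small fixed step-size. By Theorem 1(4) with $w=1/2$, removing it would prove that the unbiased Bernoulli convolution is absolutely continuous for every $\lambda$ near $1$. This is so even if $C$ may depend on $\eta$. To our knowledge that problem is open; see Peres et al. (2000), and Kittle and Kogler (2026) for recent progress. At $\lambda=(\sqrt5-1)/2$ the law is singular (Erdős, 1939), so the rate $n^{-1}$ does fail at the corresponding step-size $\eta\approx0.38$.

## 4. Wasserstein Stability of Higher Order

### 4.1 Rare data points

The laws in Theorem 2 are supported in the ball of radius $R$. Hence, for $2\le p<\infty$,
$$\frac1n\sum_i\mathcal W_p^p(\nu_k,\nu_k^i)\le C(2R)^{p-2}n^{-2+C\delta}.\tag{5}$$
A single outlier shows that the exponent $2$ on the right is optimal.

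**Proposition 5.** *Let $f(\theta,x)=(\theta-x)^2/2$, $b=1$, $\eta\in(0,1)$ and $1\le p<\infty$. Let the data consist of equally many zeros and ones, together with $x_n=2$. Then $\mathcal W_p^p(\nu_\infty,\nu_\infty^n)\ge c(\eta,p)/n$.*

These datasets satisfy Assumptions 1–3 uniformly in $n\ge3$. So the maximum over $i$ can have order $n^{-1/2}$ in $\mathcal W_2$. Also, $p=2$ is the largest order for which the $p$-th power mean of $\mathcal W_p$ is nearly $n^{-1}$.

### 4.2 Repeated data points

**Theorem 6.** *In the setting of Theorem 2, suppose that every $f(\cdot,x)$ is $\mu$-strongly convex. If $x_i$ occurs $M$ times in the dataset, then*
$$\mathcal W_\infty(\nu_k,\nu_k^i)\le C\eta^{-3/2}M^{-1+C\delta}.$$

For i.i.d. data on a finite space, every multiplicity has order $n$ with high probability. At a fixed small step-size, the two outputs can then be coupled to lie within $O(n^{-1+C\delta})$ *almost surely*. In the example of Section 3.1, the essential supremum of the synchronous distance does not even tend to zero.

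## 5. Conclusion

For single-well dissipative problems, plain SGD with a small constant step-size is almost as stable in $\mathcal W_2$ as in $\mathcal W_1$. Added noise is not needed, but the synchronous coupling cannot detect this. At larger step-sizes, the exponent reflects the fractal structure of the stationary law. Extending the result to several wells, and finding its dependence on the dimension, remain open.

---

# Appendix

- Section A treats the quadratic examples.
- Section B proves a contraction estimate.
- Section C constructs a density close to the stationary law and proves a Poincaré inequality for it.
- Section D proves Theorem 2 and its corollaries.
- Section E proves Theorem 6.

## A. Proofs for the Quadratic Case

### A.1 Proof of Theorem 1

Take i.i.d. pairs $Y_j\le\tilde Y_j$ with Bernoulli$(w)$ and Bernoulli$(w+\varepsilon)$ marginals. Let $X\le\tilde X$ be the corresponding sums. Denote their distribution functions by $G,\tilde G$ and their quantile functions by $q,\tilde q$. Then $D^p=\int_0^1(\tilde q-q)^p$.

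Consider the event that $Y_0=0$, $\tilde Y_0=1$ and $\sum_{j\ge1}\eta\lambda^jY_j\le\eta/2$. It has probability $c_0\varepsilon$, where $c_0=\pi^w([0,\eta/(2\lambda)])>0$. Hence
$$G(t)-\tilde G(t)=\mathbb P(X\le t<\tilde X)\ge c_0\varepsilon\qquad(\eta/2\le t<\eta).\tag{6}$$
If $\eta\le1/2$, the support of $\pi^w$ is $[0,1]$. Then $q$ is continuous and $J=(G(\eta/2),G(\eta)]$ has positive length. Put $h=c_0\varepsilon$. For $y\in J$ and $\eta/2\le t<q(y)$, (6) gives $\tilde G(t)<y-h$. Thus $\tilde q(y-h)\ge q(y)$, and
$$D^p\ge\int_J\big(q(y)-q(y-h)\big)^p\,dy.\tag{7}$$

*Part 1.* Neither law charges $(\lambda,\eta)$, and their masses to the left of this gap differ by $\varepsilon$. So $D^p\ge(\eta-\lambda)^p\varepsilon$. Conversely, $D^p\le\mathbb E(\tilde X-X)=\varepsilon$.

*Part 2.* Let $a=\min(w,1-w)$. Let $\mathcal D_h$ be the family of maximal dyadic intervals of $\pi^w$-mass at most $h$. Their masses lie in $(ah,h]$. By the choice of $s$, the quantity $|I|^p\pi^w(I)^{-s}$ is additive when $I$ is halved. For any fixed dyadic $I_0$ and small $h$, it follows that
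$$\sum_{I\in\mathcal D_h,\ I\subset I_0}|I|^p\asymp h^s.\tag{8}$$

For the lower bound, take $I=[t_1,t_2]\in\mathcal D_{h/2}$ inside $[1/4,3/8]$. For $y\in(G(t_2),G(t_2)+ah/2)$ we have $q(y)-q(y-h)\ge|I|$. These ranges of $y$ are disjoint, and they lie in $J$ for small $h$. So (7) and (8) give $D^p\ge c\varepsilon^{1+s}$.

For the upper bound, suppose that $X\le t<\tilde X$ and that the digits first disagree at position $j$. The $j$ common digits are then determined by $t$. Hence
$$G(t)-\tilde G(t)\le\sum_{j\ge0}(1-a)^j\varepsilon=\varepsilon/a=:h'.$$
So $\tilde q(y)\le q(y+h')$, where $q=1$ to the right of $1$. If $q(y)\in I\in\mathcal D_{h'}$, then $q(y+h')-q(y)$ is at most the total length of $I$ and the next $\lceil1/a\rceil$ intervals. Therefore $D^p\le Ch'\sum_{I\in\mathcal D_{h'}}|I|^p\le C\varepsilon^{1+s}$.

*Part 3.* Choose $a\in(0,1/2)$ whose binary entropy $\mathsf h(a)$ is less than $\log(1/\lambda)$. At most $e^{N\mathsf h(a)}=o(\lambda^{-N})$ words of length $N$ have at most $aN$ ones. Each such initial word confines $X$ to an interval of length $\lambda^N$. So for large $N$, some interval $[t_1,t_2]\subset[\eta/2,\eta)$ of length $\lambda^N$ misses all these intervals. Its mass is at most $(2w^a)^N$.

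Assume $2w^a<1$, and take the least $N$ with $(2w^a)^N\le c_0\varepsilon/2$. By (6), $G(t_1)-\tilde G(t_2)\ge c_0\varepsilon/2$. Every coupling moves this much mass across the interval, so
$$D^p\ge\tfrac12c_0\varepsilon\lambda^{Np}\ge c\,\varepsilon^{1+p\log\lambda/\log(2w^a)}.$$
The exponent tends to $1$ as $w\to0$.

*Part 4.* By part 1 we may assume $\eta\le1/2$. By (7), the quotients $(q(y)-q(y-h))/h$ are bounded in $L^p(J)$ along a sequence $h\to0$, and so are uniformly integrable. They converge almost everywhere to $q'$, and their integrals over $J$ tend to $\eta/2$. Thus $B=\{q'>0\}$ has positive measure.

For every Lebesgue-null set $B_0$ we have $\int_{q^{-1}(B_0)}q'=0$, because $q$ is continuous and monotone. So the image under $q$ of Lebesgue measure on $B$ is a non-zero absolutely continuous measure dominated by $\pi^w$. A convergent sum of independent discrete variables has a law of pure type (Jessen and Wintner, 1935). Hence $\pi^w$ is absolutely continuous. ∎

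### A.2 Proof of Proposition 5

The law $\nu_\infty^n$ is supported in $[0,1]$. Choose $j$ with $\lambda^j\le\eta/2$. On the full dataset, with probability at least $2^{-j}/n$, the last sample is $2$ and the $j$ samples before it are at least $1$. The stationary iterate is then at least $\lambda(1-\eta/2)+2\eta\ge1+\eta/2$. Hence $\mathcal W_p^p\ge2^{-j}(\eta/2)^p/n$. ∎

## B. Contraction

In the rest of the Appendix, $\eta_0$ is decreased and $n_0\ge2b$ is increased finitely many times. Since $\eta K_1\le1/2$, each $T_\Omega$ is a diffeomorphism. Assumption 1 gives
$$\|T_\Omega\theta\|^2\le(1-\eta m)\|\theta\|^2+\eta(2K+1).$$
So every ball centred at $0$ with radius at least $R$ is invariant, and stationary laws are supported in the ball of radius $R$. That ball also contains $\theta_*$. Let $\mathbb B$ be the ball of radius $R+1$.

Let $P$, $P_i^+$ and $P_i^-$ be the averages of the push-forward by $T_\Omega$ over all batches, over batches containing $i$, and over batches avoiding $i$. Then $P_i^-$ is one step of SGD without $x_i$, and
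$$\frac1n\sum_iP_i^+=P,\qquad P_i^--P=\frac b{n-b}\,(P-P_i^+).\tag{9}$$

The next proof weights the local Lipschitz constant by a Lyapunov function, as in Steinsaltz (1999). Put $\lambda_0=e^{-\eta\mu/8}$.

**Lemma 7.** *Let $\Phi_k$ be a composition of $k$ independent SGD maps, either all on the full dataset or all without $x_i$. For $\theta\in\mathbb B$ and $1\le a\le\eta^{-1/2}$,*
$$\big(\mathbb E\|D\Phi_k(\theta)\|^a\big)^{1/a}\le C\lambda_0^k.\tag{10}$$

*Proof.* For a unit vector $y$ and $\kappa_0=K_2^2/(2\mu^3)$, set
$$\ell=\log\|DT_\Omega(\theta)y\|+\kappa_0\big(\hat F(T_\Omega\theta)-\hat F(\theta)\big).$$
Then $|\ell|\le C\eta$ and
$$\ell=-\eta\langle y,\nabla^2f_\Omega(\theta) y\rangle-\kappa_0\eta\langle\nabla\hat F(\theta),\nabla f_\Omega(\theta)\rangle+O(\eta^2).$$
With $s=\|\theta-\theta_*\|$, the mean over all batches satisfies
$$\mathbb E\ell\le-\eta(\mu-K_2s+\kappa_0\mu^2s^2)+C\eta^2\le-\eta\mu/2+C\eta^2.$$
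Deleting $x_i$ changes the mean by at most $C\eta/n$. So $\mathbb E\ell\le-\eta\mu/4$ in both cases, and Hoeffding's lemma gives $\mathbb Ee^{a\ell}\le e^{-a\eta\mu/4+Ca^2\eta^2}\le\lambda_0^a$.

Apply this conditionally at each step of a trajectory. The increments of $\hat F$ telescope, and $\hat F$ has bounded oscillation on $\mathbb B$. This bounds the $L^a$ norm of $\|D\Phi_k(\theta)y\|$ by $C\lambda_0^k$. Summing over an orthonormal basis proves (10). ∎

Integrating (10) along segments shows that, for laws $\alpha,\beta$ on $\mathbb B$,
$$\mathcal W_2(P^k\alpha,P^k\beta)\le C\lambda_0^k\,\mathcal W_2(\alpha,\beta),\tag{11}$$
and likewise for $P_i^-$. So the stationary laws $\pi=\nu_\infty$ and $\pi_i=\nu_\infty^i$ exist and are unique. For $k\ge16\log n/(\eta\mu)$ they are within $C/n^2$ of $\nu_k$ and $\nu_k^i$. It therefore suffices to prove Theorem 2 for $k=\infty$.

Finally, we integrate $\mathbb E\hat F(T_\Omega\theta)\le\hat F(\theta)-\eta\|\nabla\hat F(\theta)\|^2+C\eta^2$ against $\pi$. By Assumption 2,
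$$\int\|\theta-\theta_*\|^2\,d\pi\le C\eta.\tag{12}$$

## C. A Density Close to the Stationary Law

We work in the coordinate $u=(\theta-\theta_*)/\sqrt\eta$, in which $T_\Omega$ becomes
$$S_\Omega(u)=u-\sqrt\eta\,\nabla f_\Omega(\theta_*+\sqrt\eta\,u).$$
We write $S_{\Omega\#}g$ for the push-forward of a density $g$, and keep the notation $P,P_i^\pm$. The ball $\mathbb B$ becomes an invariant set $U$ that contains $\{\|u\|\le\eta^{-1/2}\}$. With $\langle u\rangle=1+\|u\|$, we have $\sqrt\eta\langle u\rangle\le C$ on $U$.

Let $\xi_\Omega=\nabla f_\Omega(\theta_*)$ and $H_\Omega=\nabla^2f_\Omega(\theta_*)$. The vector $\xi_\Omega$ has mean zero and covariance $\Sigma=\frac{n-b}{b(n-1)}\Sigma_X\succeq\frac{\sigma^2}{2b}I$. The matrix $\Gamma=\int_0^\infty e^{-tH}\Sigma e^{-tH}dt$ satisfies
$$H\Gamma+\Gamma H=\Sigma,\qquad cI\preceq\Gamma\preceq CI.\tag{13}$$
Define
$$Q(u)=\tfrac12\langle u,\Gamma^{-1}u\rangle,\qquad V(u)=\frac{\hat F(\theta_*+\sqrt\eta u)-\hat F(\theta_*)}\eta,\qquad\gamma=e^{-Q},\qquad\omega=e^{-\kappa V}.$$
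We have $\|\nabla^2V\|\le K_1$ and $\|\nabla V(u)\|\ge\mu\|u\|$, so $V\ge\|\nabla V\|^2/(2K_1)\ge c\|u\|^2$. The constant $\kappa\in(0,1]$ is chosen so small that $Q-2\kappa V$ is convex, which gives $\gamma\le\omega^2$. It is decreased once more in the next proof.

**Lemma 8.** *On $U$,*
$$|P\gamma-\gamma|\le C\eta^{3/2}\langle u\rangle^3\gamma,\qquad P\omega\le(1-\eta)\omega+C\eta\gamma,\qquad S_{\Omega\#}\omega\le C\omega.$$

*Proof.* Write $S_\Omega^{-1}(u)=u+\Delta$. Then $S_{\Omega\#}g(u)=g(u+\Delta)e^{j}$, where $j=-\log\det DS_\Omega(u+\Delta)$. The equation $\Delta=\sqrt\eta\,\nabla f_\Omega(\theta_*+\sqrt\eta(u+\Delta))$ gives $\|\Delta\|\le C\sqrt\eta$. It then gives
$$\Delta=\sqrt\eta\,\xi_\Omega+\eta H_\Omega u+O(\eta^{3/2}\langle u\rangle^2),\qquad\mathbb E\Delta=\eta\nabla V(u)+O(\eta^{3/2}).$$
Also $|j|\le C\eta$ and $j=\eta\operatorname{tr}H_\Omega+O(\eta^{3/2}\langle u\rangle)$.

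Put $y=\Gamma^{-1}u$ and $L=\log(S_{\Omega\#}\gamma/\gamma)(u)=j-\langle y,\Delta\rangle-Q(\Delta)$. Then
$$L=-\sqrt\eta\langle y,\xi_\Omega\rangle+\eta\big(\operatorname{tr}H_\Omega-\langle y,H_\Omega u\rangle-Q(\xi_\Omega)\big)+O(\eta^{3/2}\langle u\rangle^3).$$
Since $|L|\le C\sqrt\eta\langle u\rangle\le C$, we may expand the exponential to second order:
$$\mathbb Ee^L=1+\eta\Big(\operatorname{tr}H-\tfrac12\operatorname{tr}(\Gamma^{-1}\Sigma)-\langle y,Hu\rangle+\tfrac12\langle y,\Sigma y\rangle\Big)+O(\eta^{3/2}\langle u\rangle^3).$$
By (13), $\operatorname{tr}(\Gamma^{-1}\Sigma)=2\operatorname{tr}H$ and $\langle y,\Sigma y\rangle=2\langle y,Hu\rangle$. So the bracket vanishes, which proves the first bound.

Next, $\log(S_{\Omega\#}\omega/\omega)\le C\eta-\kappa\langle\nabla V,\Delta\rangle$, and $|\langle\nabla V,\Delta\rangle|\le C\sqrt\eta\|\nabla V\|\le C$. This proves the third bound. For small $\kappa$, Hoeffding's lemma gives
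$$P\omega/\omega\le\exp\big(C\eta-\kappa\eta\|\nabla V\|^2+C\kappa^2\eta\|\nabla V\|^2\big)\le\exp\big(\eta(C-c\|u\|^2)\big).$$
Outside a ball of constant radius, this is at most $e^{-2\eta}\le1-\eta$. Inside that ball it is at most $1+C\eta$, and $\omega\le C\gamma$ there. This proves the second bound. ∎

Choose $r=C\sqrt{\log(1/\eta)}$ so that $\int_{\|u\|>r-1}\omega\le\eta^4$. Set
$$\tau=\eta\min_{\|u\|\le r+1}\gamma(u),\qquad\overline g=\gamma+\tau\omega,\qquad\underline g=\max(\gamma-\tau\omega,0).$$
Note that $\eta^C\le\tau\le\eta$.

**Lemma 9 (barriers).** *The function $\underline g$ is log-concave and supported in $U$. For some $\vartheta=C\delta$, we have $P\overline g\le(1+\eta\vartheta)\overline g$ on $U$, and $P\underline g\ge(1-\eta\vartheta)\underline g$ everywhere.*

*Proof.* If $\underline g(u)>0$, then $\omega(u)>\tau$, so $\|u\|^2\le C\log(1/\eta)$. This ball lies in $U$. On it $V$ is convex, because $\nabla^2V\succeq(\mu-K_2\sqrt\eta\|u\|)I$. Now write $\underline g=\omega\max(e^{-(Q-\kappa V)}-\tau,0)$. The second factor is log-concave, since $Q-\kappa V$ is convex and $t\mapsto\log(e^t-\tau)$ is concave and increasing. Hence $\underline g$ is log-concave.

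Where $\omega\ge\tau^2$, we have $\sqrt\eta\langle u\rangle^3\le C\delta$. Where $\omega<\tau^2$, we have $\langle u\rangle^3\gamma\le C\omega^{3/2}\le C\tau\omega$. So Lemma 8 gives $|P\gamma-\gamma|\le C\eta\delta\gamma+\frac12\eta\tau\omega$ on $U$. Using the bound on $P\omega$ and $\tau\le\delta$, we obtain, for a suitable $\vartheta=C\delta\le1/2$,
$$|P\gamma-\gamma|+\tau(P\omega-\omega)\le\eta\vartheta\gamma-\tfrac12\eta\tau\omega\le\eta\vartheta(\gamma-\tau\omega).$$
This gives the bound for $\overline g$. It also gives $P(\gamma-\tau\omega)\ge(1-\eta\vartheta)(\gamma-\tau\omega)$ on $U$. The bound for $\underline g$ follows, since $P\underline g\ge\max(P(\gamma-\tau\omega),0)$. ∎

Let $Z=\int\underline g$, $\psi_0=\underline g/Z$ and $\psi_k=P^k\psi_0$. On $\{\|u\|\le r+1\}$ we have $(1-\eta)\gamma\le\underline g\le\overline g\le(1+\eta)\gamma$. Hence $c\le Z\le C$, $\int\|u\|^2\psi_0\le C$, and $\psi_0\ge c$ on $\{\|u\|\le2\}$.

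Each $\psi_k$ vanishes outside $U$. By induction, Lemma 9 gives $\psi_k\le(1+\eta\vartheta)^k\overline g/Z$ and $\psi_{k+1}\ge(1-\eta\vartheta)\psi_k$. Fix an integer $N\ge1/(\eta\mu)$ and put
$$\Lambda=\exp(C_1\delta\eta N),\qquad\psi=\psi_N,\qquad\rho=P\psi=\psi_{N+1},$$
where $C_1$ is a large constant. Then for $0\le k\le N+1$,
$$\psi_k\le\Lambda\rho,\qquad\psi_k\le C\Lambda\omega,\qquad\Lambda^{-1}\le Z\psi_k/\gamma\le\Lambda\ \text{ on }\{\|u\|\le r+1\}.\tag{14}$$

**Lemma 10 (Poincaré inequality).** *Let $1\le q\le p\le2$ and $1/q=1/p+1/a$, where (10) holds with exponent $a\le\infty$. For every locally Lipschitz $\varphi$,*
$$\inf_{t\in\mathbb R}\|\varphi-t\|_{L^q(\rho)}\le\frac{C\Lambda}{\eta}\,\|\nabla\varphi\|_{L^p(\rho)}.$$

*Proof.* We first treat $\psi_0$. If $\varphi$ has median zero under $\psi_0$, then so does $\varphi|\varphi|^{q-1}$. Applying (T2) to this function, and then Hölder's inequality, gives $\|\varphi\|_{L^q(\psi_0)}\le C\|\nabla\varphi\|_{L^q(\psi_0)}$. So for every $\varphi$,
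$$\Big\|\varphi-\int\varphi\psi_0\Big\|_{L^q(\psi_0)}\le C\|\nabla\varphi\|_{L^q(\psi_0)}.\tag{15}$$

We now chain this inequality along the backward iteration (Diaconis and Freedman, 1999). Let
$$\Phi_k=S_{\Omega_1}\circ\dots\circ S_{\Omega_k},\qquad\varphi_k=\varphi\circ\Phi_k,\qquad\bar\varphi_k=\int\varphi_k\psi_0.$$
Let $\zeta\sim\psi_0$ be independent of the batches, so that $\Phi_k(\zeta)\sim\psi_k$. By Hölder's inequality, (10) and (14),
$$\|\nabla\varphi_k(\zeta)\|_{L^q}\le C\lambda_0^k\Lambda\|\nabla\varphi\|_{L^p(\rho)}\qquad(k\le N+1).\tag{16}$$

The numbers $\bar\varphi_k$ and $\bar\varphi_{k+1}$ are the means of $\varphi_k$ under $\psi_0$ and under $S_{\Omega_{k+1}\#}\psi_0$. Both densities are at least $c$ on the unit ball. Integrate $|\bar\varphi_{k+1}-\bar\varphi_k|\le|\varphi_k-\bar\varphi_k|+|\varphi_k-\bar\varphi_{k+1}|$ over that ball. With (T2), this gives
$$|\bar\varphi_{k+1}-\bar\varphi_k|\le C\int\big(|\varphi_k-\bar\varphi_k|+|\varphi_{k+1}-\bar\varphi_{k+1}|\big)\psi_0\le C\int\big(\|\nabla\varphi_k\|+\|\nabla\varphi_{k+1}\|\big)\psi_0 .$$
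Finally, $\bar\varphi_0$ is deterministic, and
$$\|\varphi-\bar\varphi_0\|_{L^q(\rho)}\le\|\varphi_{N+1}(\zeta)-\bar\varphi_{N+1}\|_{L^q}+\sum_{k=0}^N\|\bar\varphi_{k+1}-\bar\varphi_k\|_{L^q}.$$
We bound the first term by (15) and the others by Jensen's inequality. The claim then follows from (16) and $\sum_k\lambda_0^k\le C/\eta$. ∎

## D. Proofs of the 2-Wasserstein Bounds

The next lemma adds a translation to an inequality of Peyre (2018), which is the case $z=0$.

**Lemma 11.** *Let $\rho,\rho'$ be compactly supported probability densities with $\rho'\le2\rho$, and let $\chi^2=\int(\rho'-\rho)^2/\rho$. Suppose that $z\in\mathbb R^d$ and that, for all smooth $\varphi$,*
$$\Big|\int\varphi\,(\rho'-\rho)-\int\langle z,\nabla\varphi\rangle\rho\Big|\le\beta\|\nabla\varphi\|_{L^2(\rho)}.$$
*Then $\mathcal W_2(\rho\oplus z,\rho')\le2\beta+2\|z\|\chi$.*

*Proof.* By the Riesz theorem, there is a vector field $y$ with $\|y\|_{L^2(\rho)}\le\beta$ and $\int\varphi(\rho'-\rho)=\int\langle z+y,\nabla\varphi\rangle\rho$. Let $\rho_t=(1-t)\rho+t\rho'$. The curve $\alpha_t=\rho_t\oplus(1-t)z$ joins the two laws, and
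$$\frac d{dt}\int\varphi\,d\alpha_t=\int\big\langle y\rho-tz(\rho'-\rho),\ \nabla\varphi(u+(1-t)z)\big\rangle\,du.$$
Since $\rho_t\ge(1-t)\rho$, its velocity has $L^2(\alpha_t)$ norm at most $(\beta+\|z\|\chi)/\sqrt{1-t}$. Now apply (T1). ∎

In the rest of this section we take $N=\lceil16\log(n/\eta)/(\eta\mu)\rceil$ and write $\mathcal E=\Lambda^4-1$. Since $\sqrt\eta\,r=o(\delta)$ as $\eta\to0$, we have
$$\lambda_0^N\le\frac{\eta^2}{n^2},\qquad(n/\eta)^{4\sqrt\eta}\le\Lambda\le(n/\eta)^{C\delta},\qquad\Lambda^3\sqrt\eta\,r\le\Lambda^3(\Lambda-1)\le\mathcal E.\tag{17}$$

**Lemma 12 (one step).** *In the original coordinate $\theta$, the distances $\beta_i=\mathcal W_2(\pi\oplus\eta Hv_i,\,P_i^-\pi)$ satisfy*
$$\operatorname{rms}_i\beta_i\le\frac{C\eta}n\Big(\mathcal E+\frac1n\Big).$$

*Proof.* We work in the coordinate $u$ until the last step. Split $\psi=\psi^{\rm in}+\psi^{\rm out}$, where $\psi^{\rm in}=\psi\mathbf 1_{\{\|u\|\le r\}}$.

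*Step 1: averaging over the deleted point.* For $0\le g\le\psi$, the first identity in (9) gives the pointwise bound
$$\frac1n\sum_i(P_i^+g-Pg)^2\le\frac1n\sum_i(P_i^+g)^2\le\big(\max_\Omega S_{\Omega\#}g\big)\,Pg\le\big(\max_\Omega S_{\Omega\#}g\big)\,\rho .$$
By the second identity,
$$\frac1n\sum_i\int\frac{((P_i^--P)g)^2}{\rho}\le\frac C{n^2}\int\max_\Omega S_{\Omega\#}g.\tag{18}$$
By (14) and Lemma 8, $S_{\Omega\#}\psi\le C\Lambda\omega$. Moreover, $S_{\Omega\#}\psi^{\rm out}$ vanishes on $\{\|u\|\le r-1\}$. So the right side of (18) is at most $C\Lambda/n^2$ for $g=\psi$, and at most $C\Lambda\eta^4/n^2$ for $g=\psi^{\rm out}$.

*Step 2: the tail.* Let $h_i=(P_i^--P)\psi^{\rm out}/\rho$. It has $\rho$-mean zero, and $|h_i|\le2$ because $P_i^-\psi\le2\rho$. Define $q$ by $1/q=1/2+\sqrt\eta$, and let $q'$ be its conjugate. Then $\|h_i\|_{L^{q'}(\rho)}\le2\|h_i\|_{L^2(\rho)}^{1-2\sqrt\eta}$. By Jensen's inequality, Step 1 and (17),
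$$\operatorname{rms}_i\|h_i\|_{L^{q'}(\rho)}\le C\big(\Lambda^{1/2}\eta^2/n\big)^{1-2\sqrt\eta}\le C\Lambda^{3/2}\eta^2/n.$$
Hölder's inequality and Lemma 10, with $p=2$ and $a=\eta^{-1/2}$, now give numbers $t_i$ such that, for all smooth $\varphi$,
$$\Big|\int\varphi\,(P_i^--P)\psi^{\rm out}\Big|\le t_i\|\nabla\varphi\|_{L^2(\rho)},\qquad\operatorname{rms}_it_i\le\frac{C\Lambda^{5/2}\eta}n\le\frac{C\sqrt\eta\,\mathcal E}n.\tag{19}$$

*Step 3: the bulk.* Fix $\Omega$. For $t\in[0,1]$ let $S^t=(1-t)\,\mathrm{id}+tS_\Omega$ and $g_t=S^t_\#\psi^{\rm in}$. The map $S^t$ is a diffeomorphism with Jacobian $e^{O(\eta)}$. Both $S^t$ and its inverse move points of $U$ by $O(\sqrt\eta)$.

For $\|u\|\le r$, the ratio $\gamma(u)/(\gamma(S^tu)\det DS^t(u))$ is $e^{O(\sqrt\eta r)}$, so it lies in $[\Lambda^{-1},\Lambda]$. Applying (14) to $\psi$ and to $\rho$, we get $\Lambda^{-3}\le g_t/\rho\le\Lambda^3$ on $S^t(\{\|u\|\le r\})$. This set contains $\{\|u\|\le r-1\}$, and $g_t$ vanishes outside it. Hence
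$$\|g_t/\rho-1\|_{L^2(\rho)}\le\Lambda^3-1+(C\Lambda\eta^4)^{1/2}\le C\mathcal E.$$
For $\|u\|\le r$ we also have $S_\Omega u-u=-\sqrt\eta\,\xi_\Omega+O(\eta r)$. Therefore, using (17),
$$\begin{aligned}\int\varphi\,(S_{\Omega\#}\psi^{\rm in}-\psi^{\rm in})&=\int_0^1\!\!\int\langle\nabla\varphi(S^tu),S_\Omega u-u\rangle\,\psi^{\rm in}(u)\,du\,dt\\&=-\sqrt\eta\int_0^1\!\!\int\langle\xi_\Omega,\nabla\varphi\rangle g_t\,du\,dt+O(\eta r\Lambda^3)\|\nabla\varphi\|_{L^2(\rho)}\\&=-\sqrt\eta\int\langle\xi_\Omega,\nabla\varphi\rangle\rho+O(\sqrt\eta\,\mathcal E)\|\nabla\varphi\|_{L^2(\rho)}.\end{aligned}$$
Write $P_i^--P=\sum_\Omega c_\Omega S_{\Omega\#}$. The weights satisfy $\sum c_\Omega=0$, $\sum|c_\Omega|=2b/n$ and $\sum c_\Omega\xi_\Omega=-\xi_i/(n-1)$. With $z_i=\sqrt\eta\,\xi_i/(n-1)$, we conclude that
$$\Big|\int\varphi\,(P_i^--P)\psi^{\rm in}-\int\langle z_i,\nabla\varphi\rangle\rho\Big|\le\frac{C\sqrt\eta\,\mathcal E}n\|\nabla\varphi\|_{L^2(\rho)}.\tag{20}$$

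*Step 4: conclusion.* Apply Lemma 11 with $\rho'=P_i^-\psi$, using (19), (20), and (18) for $g=\psi$. This gives
$$\operatorname{rms}_i\mathcal W_2(\rho\oplus z_i,P_i^-\psi)\le\frac{C\sqrt\eta}n\Big(\mathcal E+\frac{\Lambda^{1/2}}n\Big)\le\frac{C\sqrt\eta}n\Big(\mathcal E+\frac1n\Big).$$
Returning to $\theta$ multiplies distances by $\sqrt\eta$ and turns $z_i$ into $\eta Hv_i$. By (11), replacing $\psi$ and $\rho$ by $\pi$ costs at most $C\lambda_0^N\le C\eta^2/n^2$. ∎

### D.1 Proof of Theorem 2

*Proof of (4).* Fix $i$ and write $v=v_i$, so that $\|v\|\le C/n\le1$. Let
$$\alpha_k=(P_i^-)^k(\pi\oplus v),\qquad e_k=\mathcal W_2(\alpha_k,\pi\oplus v).$$
Couple $\theta\sim\pi$ and $\hat\theta\sim\alpha_k$ so that $Y_0=\hat\theta-\theta-v$ has $L^2$ norm $e_k$. Let $\Omega$ be an independent uniform batch avoiding $i$. Put $H_i=\mathbb EH_\Omega$, so that $\|H_i-H\|\le C/n$. Then
$$T_\Omega\hat\theta-\big(T_\Omega\theta+v-\eta Hv\big)=Y_0+Y_1+Y_2+Y_3,$$
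where
$$\begin{aligned}Y_1&=-\eta(H_\Omega-H_i)v,\\Y_2&=-\eta\big(\nabla f_\Omega(\hat\theta)-\nabla f_\Omega(\theta+v)\big),\\Y_3&=-\eta\big(\nabla f_\Omega(\theta+v)-\nabla f_\Omega(\theta)-H_\Omega v\big)-\eta(H_i-H)v.\end{aligned}$$
The term $Y_1$ is centred, independent of $Y_0$, and at most $C\eta/n$ in norm. Also $\|Y_2\|_{L^2}\le K_1\eta e_k$. By (12) and the Lipschitz continuity of the Hessian, $\|Y_3\|_{L^2}\le C\eta s$, where $s:=(\sqrt\eta+1/n)/n$.

The variable $T_\Omega\hat\theta$ has law $\alpha_{k+1}$. The law of $T_\Omega\theta+v-\eta Hv$ is at distance $\beta_i$ from $\pi\oplus v$. Hence
$$e_{k+1}\le\sqrt{e_k^2+C\eta^2/n^2}+K_1\eta e_k+C\eta s+\beta_i .$$
Put $\tilde e_k=\max(e_k,\sqrt\eta/n)$. The square root is at most $\tilde e_k+C\eta^{3/2}/n$, so
$$\tilde e_{k+1}\le(1+K_1\eta)\tilde e_k+C\eta s+\beta_i,\qquad\tilde e_0\le s.$$
Choose $k\le C/\eta$ for which the factor $C\lambda_0^k$ in (11) is at most $1/2$. The recursion gives $e_k\le C(s+\beta_i/\eta)$. Since $\pi\oplus v$ is supported in $\mathbb B$, (11) gives $\mathcal W_2(\alpha_k,\pi_i)\le\frac12\mathcal W_2(\pi\oplus v,\pi_i)$. Therefore
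$$\mathcal W_2(\pi\oplus v_i,\pi_i)\le2e_k\le C(s+\beta_i/\eta).$$
Lemma 12 and $\sqrt\eta\le\mathcal E\le(n/\eta)^{C\delta}-1$ now prove (4).

*Proof of (3).* The upper bound follows from (4), because $\|v_i\|\le C/n$ and $\eta^{-C\delta}$ is bounded.

For the lower bound, let $\hat F_i=(n\hat F-f(\cdot,x_i))/(n-1)$. Stationarity gives $\int\nabla\hat F\,d\pi=0$ and $\int\nabla\hat F_i\,d\pi_i=0$. Hence
$$\frac1{n-1}\Big\|\int\nabla f(\cdot,x_i)\,d\pi\Big\|=\Big\|\int\nabla\hat F_i\,d(\pi-\pi_i)\Big\|\le K_1\mathcal W_2(\pi,\pi_i).$$
By (12), the integral on the left is within $C\sqrt\eta$ of $\xi_i$. Assumption 3 gives $\operatorname{rms}_i\|\xi_i\|\ge\sigma$, and the lower bound follows for small $\eta_0$. ∎

### D.2 Proof of Corollary 3

The hypothesis forces $\eta\to0$, so $(n/\eta)^{C\delta}\to1$ and the right side of (4) is $o(1/n)$. By the triangle inequality, $\mathcal W_2(\nu_k,\nu_k^i)$ differs from $\|v_i\|$ by at most $\mathcal W_2(\nu_k\oplus v_i,\nu_k^i)$. Finally, $\frac1n\sum_i\|v_i\|^2=\operatorname{tr}(H^{-1}\Sigma_XH^{-1})/(n-1)^2$. ∎

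### D.3 Proof of Corollary 4

Both datasets arise by deleting one point from a single i.i.d. sample of size $n+1$. Let $\hat F$ be the empirical risk of that sample, and let $\theta_\circ$ be the population minimizer.

Fix a small constant $t>0$. The functions $\nabla f$, $\nabla^2f$ and $\nabla f\,\nabla f^\top$ are bounded and Lipschitz on $\mathbb B$. By Hoeffding's inequality on a finite net, their sample means are within $t$ of their expectations throughout $\mathbb B$, except on an event of probability $Ce^{-cn}$.

Outside that event, $\hat F$ is $\mu/4$-strongly convex on a ball of constant radius around $\theta_\circ$. It has a critical point $\theta_*$ within $4t/\mu$ of $\theta_\circ$. On the rest of $\mathbb B$,
$$\|\nabla\hat F(\theta)\|\ge\mu\|\theta-\theta_\circ\|-t\ge\tfrac\mu4\|\theta-\theta_*\|.$$
Outside $\mathbb B$, Assumption 1 gives $\|\nabla\hat F(\theta)\|\ge\frac m2\|\theta\|\ge\frac m4\|\theta-\theta_*\|$. So the sample satisfies Assumptions 2 and 3 with constants $\min(\mu,m)/4$ and $\sigma/2$.

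Apply (3) to this sample. On the exceptional event, bound every distance by $2R$. By exchangeability, each deletion has the same expected squared effect, which is therefore at most $Cn^{-2+C\delta}$. The triangle inequality completes the proof. ∎

## E. Proof of Theorem 6

Each $T_\Omega$ is now $(1-\eta\mu)$-Lipschitz. So (10) holds with $a=\infty$, and $P,P_i^-$ contract $\mathcal W_\infty$ by the factor $1-\eta\mu$. It again suffices to treat $k=\infty$. We may assume $M\ge4b$, since $\mathcal W_\infty\le2R$.

Take $N=\lceil\log M/(\eta\mu)\rceil$ in Section C, so that $\Lambda\le M^{C\delta}$. Lemma 10 holds with $p=q=1$ and constant $A=C\Lambda/\eta$.

Equal data points have equal operators $P_j^+$, so (9) gives $P_i^+\psi\le(n/M)\rho$. Thus $\rho'=P_i^-\psi$ satisfies $|\rho'-\rho|\le\varepsilon\rho$, where $\varepsilon=2b/M\le1/2$.

Let $t=2\varepsilon A$ and let $B$ be closed. Apply Lemma 10 to $\varphi=\max(1-\operatorname{dist}(\cdot,B)/t,0)$. This gives
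$$\rho(B^t)-\rho(B)\ge2\varepsilon\min\{\rho(B),\,1-\rho(B^t)\}.$$
If the minimum is $\rho(B)$, then $\rho'(B)\le(1+\varepsilon)\rho(B)\le\rho(B^t)$. Otherwise,
$$1-\rho'(B)\ge(1-\varepsilon)(1-\rho(B))\ge(1-\varepsilon)(1+2\varepsilon)(1-\rho(B^t))\ge1-\rho(B^t).$$
By (T3), $\mathcal W_\infty(\rho,\rho')\le t$ in the coordinate $u$.

In the coordinate $\theta$, both $\psi$ and $\rho$ are within $C(1-\eta\mu)^N\le C/M$ of $\pi$ in $\mathcal W_\infty$. Therefore
$$\eta\mu\,\mathcal W_\infty(\pi,\pi_i)\le\mathcal W_\infty(\pi,P_i^-\pi)\le\sqrt\eta\,t+\frac CM\le\frac{C\,M^{C\delta}}{\sqrt\eta\,M}.$$
Dividing by $\eta\mu$ proves the theorem. ∎
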